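# Optimal Post-Selection Inference for Partially Identified Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a policy is chosen by comparing estimated welfare bounds, existing confidence intervals for its welfare can be extremely long, and there has been no way to tell whether the data or the method is at fault. We construct one tuning-free interval that is nearly as short as any valid interval can be, at every parameter value simultaneously. It allows any selection rule described by finitely many linear inequalities. It has finite-sample coverage, conditional or unconditional, for multinomial and Gaussian data. Every tail probability of its excess length at either endpoint is at most $1+\eta$ times that of any competitor whose error level is smaller by a constant times a power of $\log(1/\alpha)$. This holds uniformly in the sample size and the probability of selection. Intersection bounds make a gap of this form unavoidable. In the Gaussian model we also prove optimality against competitors at the same level, and for undominated policies we attain it by convex programming.

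## 1 Introduction

A policymaker who chooses among policies with partially identified welfare needs an assessment of her choice that is both reliable and informative. Han and McCloskey (2024), henceforth HM, address reliability. They give conditional, projection and hybrid confidence intervals (CIs) that remain valid after maximin, Hurwicz or minimax regret choice, and a conditional CI for policies estimated to be undominated. How informative such an interval can be is a separate matter. In HM's application to schooling and job training, the conditional CI has an infinite upper endpoint. Selection may have used up the information in the sample, or another valid method may do far better.

This paper gives a general answer. We construct a confidence region for the reduced-form parameter $p$ and report the range of welfare values compatible with it. Let $L(p)$ be the lower welfare bound of the selected policy and $\widehat L$ our lower confidence limit at error level $\alpha$. Our main result is that

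$$
\Pr\nolimits_p\{L(p)-\widehat L>t\mid \text{selection}\}\le(1+\eta)\Pr\nolimits_p\{L(p)-\widetilde L>t\mid\text{selection}\}
$$

for every $p$, every $t$ and every competitor $\widetilde L$ that is valid at level $\alpha^*=c\,\alpha/\log^{4k}(1/\alpha)$. Here $k$ is the dimension of the data, and $c$ depends only on $\eta$, $k$ and the number of selection inequalities. The competitor may be randomized, and it may be designed for the particular $p$, $t$ and $L$ in the display. Our region does not depend on any of the three. The same holds for the upper limit.

The existing optimality theory for conditional inference concerns unbiased procedures for a linear parameter (Pfanzagl, 1994; Fithian, Sun and Taylor, 2017; Andrews, Kitagawa and McCloskey, 2024). Kivaranovic and Leeb (2021) show that the polyhedral intervals of Lee et al. (2016) often have infinite expected length. Hoff and Tokdar (2025) and Qu et al. (2026) extend this conclusion to general procedures for a Gaussian winner, and the latter find the best order of the length tail. Ota (2026) gives lower bounds and intervals of finite expected length for the Lasso. These results concern point-identified linear targets and Gaussian data. To our knowledge, no comparison with all valid procedures has been available for a selected partially identified parameter. Our closest antecedent in method is Hoeffding's (1965) theorem on multinomial tests, whose argument loses a power of the sample size in the level.

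Section 2 shows in a small example that the gain over the conditional CI can be unbounded. Section 3 explains the idea of the construction, and Section 4 sets out the framework. Section 5 contains the main theorem, a proof that the gap in levels is needed, and two comparisons at equal levels. Appendix A relates our argument to Hoeffding's and credits the geometric tools. Appendix B contains all proofs.

## 2 Motivating Example: Maximin Choice with Two Bounds

Suppose two instrument values yield lower bounds $p_1$ and $p_2$ on the welfare of a training program, so that $L(p)=\max\{p_1,p_2\}$. The status quo has lower bound $p_3$. The estimates are $X\sim\mathcal N(p,I_3)$, and the maximin rule chooses training on the event

$$
S=\{\max(X_1,X_2)\ge X_3\}.
$$

We want a lower confidence limit for $L(p)$ that is valid given $S$. We call the amount by which a limit falls below $L(p)$ its *excess*.

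HM's conditional limit $\widehat L^C$ treats the larger of $X_1$ and $X_2$ as a normal variable truncated below at the second largest of the three estimates. It thus rests on the estimate that selection has distorted most.

**Proposition 2.1.** *Let $\alpha\le0.05$, and condition all distributions on $S$.*

1. *The excess of $\widehat L^C$ has infinite mean at every $p$. At $p=(0,0,\tau)$ its median exceeds $\tau/10$ for all large $\tau$.*
2. *The limit $\widehat L$ of Section 5 has expected excess at most $2|p_1-p_2|+K_\alpha$ at every $p$, where $K_\alpha$ depends only on $\alpha$.*

The second bound does not involve $p_3$, so it holds however unlikely the choice of training was. Its proof needs no analysis of $\widehat L$. We observe that the *smaller* of $X_1$ and $X_2$ gives a valid limit with a conventional critical value. That limit is poor when $p_1$ and $p_2$ are far apart and good when they are close. By the main theorem, $\widehat L$ inherits its good performance, along with that of every other valid limit.

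## 3 Obstacles to Optimality and How We Overcome Them: An Illustration

### 3.1 Why Does the Standard Theory Not Apply?

HM's conditional limit is optimal among quantile-unbiased estimators of one affine component of $L$. Proposition 2.1 shows that this says little about $L$ itself. We cannot instead restrict attention to quantile-unbiased estimators of $L$, because the kink in $L$ rules them out (Hirano and Porter, 2012).

We therefore have to compare with all procedures that merely have correct coverage. They may discard bounds, average them (Ponomarev and Semenova, 2024; Balaji and Lehmann, 2026), or use information in the statistics on which HM condition. Which is best depends on the unknown $p$.

### 3.2 What Must Every Valid Procedure Accept?

If an outcome $x$ has probability greater than $\alpha^*$ under $p'$, no nonrandomized test of level $\alpha^*$ can reject $p'$ at $x$. Retaining exactly these values of $p'$ gives a region that no such test can beat. Its coverage is poor, however, because individual outcomes have tiny probabilities in large samples.

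We replace the outcome $x$ by a neighborhood. It consists of the points $x+u$ such that $u$ is at most about one standard error and both $x+u$ and $x-u$ satisfy the same selection inequalities as $x$. We retain $p'$ when the conditional density at $x$, multiplied by the size of this neighborhood, is not too small. For instance, if $X\sim\mathcal N(p,1)$ is reported only when positive, the size is $2\min\{x,1\}$.

Three facts make this work:

1. At the true parameter, the product is rarely small.
2. If the product is not small at $p'$, every valid test accepts $p'$ on nearly all of a smaller copy of the neighborhood.
3. The neighborhood is symmetric, so under *any* parameter the average density over that copy is at least about the density at $x$.

Each outcome at which we retain $p'$ can therefore be matched with nearby, comparably likely outcomes at which the competitor retains it too.

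## 4 General Inference Framework

The welfare of policy $d$ is known to lie in $[L_d(p),U_d(p)]$, where $p$ belongs to a known set $\mathcal P$. In HM, $L_d$ is a maximum and $U_d$ a minimum of affine functions. Our main theorem allows arbitrary real functions and an arbitrary $\mathcal P$, so $\mathcal P$ can encode any testable implications of the identifying assumptions.

**Assumption 4.1.** *The data $X\in\mathbb R^k$ follow one of two models.*

1. *Multinomial model. $X$ stacks the cell counts of independent multinomial samples of known sizes, and $p$ stacks the cell probabilities, which may be zero. Let $\mathcal X$ be the set of nonnegative real vectors with the given sample totals, $\nu$ counting measure on $\mathbb Z^k$, and $\psi(x)=\sum_j\log\Gamma(x_j+1)$.*
2. *Gaussian model. $X\sim\mathcal N(p,\Sigma)$ with $\Sigma$ known and positive definite. Let $\mathcal X=\mathbb R^k$, $\nu$ Lebesgue measure, and $\psi(x)=x'\Sigma^{-1}x/2$.*

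The first model is the exact distribution of the data behind discrete Manski, Balke–Pearl and dynamic treatment regime bounds, given the number of observations at each instrument value. The second is the large-sample form of HM's framework.

**Assumption 4.2.** *The conditioning event $S$ is a disjoint union of pieces $C_1,\dots,C_m$. Each piece is the subset of $\mathcal X$ satisfying at most $M$ weak or strict affine inequalities. The policy of interest $\widehat d$ is constant on each piece.*

HM's weak polyhedral selections take this form once $\mathcal X$ is split by the signs of the affine functions that define the rule. The numbers $m$ and $M$ do not grow with the sample size. We do not condition on the piece.

**Example 1 (Conditional inference).** Fix $\widehat d=d$. Let $S$ be the event that $d$ is estimated to be undominated, or that it is chosen by the maximin, Hurwicz or minimax regret rule with ties broken in a fixed order.

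**Example 2 (Unconditional inference).** Let $S=\mathcal X$, partitioned so that the chosen policy is constant on each piece. This is the coverage requirement of HM's projection and hybrid CIs.

**Example 3 (Free choice from an estimated set).** Let $S$ be the event that the whole estimated set of undominated policies takes its observed value. Our region covers $p$, so it covers the bounds of all policies at once. Coverage given $S$ survives however the policymaker then chooses among them.

Write $Q_p$ for the law of $X$ given $S$, and $q_p$ for its $\nu$-density. We remove from $\mathcal P$ any $p$ under which $S$ has probability zero. We also use $Q_p$ for probabilities involving independent randomization.

**Definition 4.1.** *Possibly randomized limits $\widetilde L$ and $\widetilde U$ are valid at level $a$ if, for all $p\in\mathcal P$,*

$$
Q_p\{\widetilde L>L_{\widehat d}(p)\}\le a\qquad\text{and}\qquad Q_p\{\widetilde U<U_{\widehat d}(p)\}\le a .
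$$

This class includes intervals that cover the identified set. It also includes intervals that cover only the true welfare, wherever it lies in that set, as in Imbens and Manski (2004).

## 5 Confidence Interval Construction and Optimality

### 5.1 Construction

For $x\in C_i$, define

$$
\Delta_x(u)=\psi(x+u)+\psi(x-u)-2\psi(x),
$$

$$
B(x)=\{u\in\mathbb R^k:\ x+u\in C_i,\ x-u\in C_i,\ \Delta_x(u)\le1\},\qquad V(x)=\nu(B(x)).
$$

In the Gaussian model, $\Delta_x(u)=u'\Sigma^{-1}u$. Our statistic is $T_p(x)=q_p(x)V(x)$. The confidence region inverts the exact test that rejects for small values:

$$
R(x)=\big\{p\in\mathcal P:\ Q_p\{T_p(X)\le T_p(x)\}>\alpha\big\}.
$$

The CI is $[\widehat L,\widehat U]$, where

$$
\widehat L=\inf_{p\in R(X)}L_{\widehat d}(p),\qquad \widehat U=\sup_{p\in R(X)}U_{\widehat d}(p).
$$

It is empty if $R(X)$ is empty. Upper bounds on probabilities below hold for outer probability if an event is not measurable.

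### 5.2 Optimality in Finite Samples

**Theorem 5.1.** *Suppose Assumptions 4.1 and 4.2 hold. For every $\eta>0$ there is $c=c(k,m,M,\eta)>0$ such that the following hold for all $0<\alpha\le1/2$, with*

$$
\alpha^*=c\,\alpha\,\log^{-4k}(1/\alpha).
$$

1. *For every $p\in\mathcal P$, $Q_p\{p\in R(X)\}\ge1-\alpha$. Hence $[\widehat L,\widehat U]$ contains $[L_{\widehat d}(p),U_{\widehat d}(p)]$ with $Q_p$-probability at least $1-\alpha$.*

2. *Let $C$ be a piece and $H\subseteq\mathcal P$ any set. Let $\phi:C\to[0,1]$ be a test with $\int_C\phi\,dQ_{p'}\le\alpha^*$ for all $p'\in H$. Then for every $p\in\mathcal P$,*
$$
Q_p\{X\in C,\ R(X)\cap H\ne\emptyset\}\le(1+\eta)\int_C(1-\phi)\,dQ_p .
$$

3. *If $\widetilde L$ and $\widetilde U$ are valid at level $\alpha^*$, then for every $p\in\mathcal P$ and $t\in\mathbb R$,*
$$
\begin{aligned}
Q_p\{L_{\widehat d}(p)-\widehat L>t\}&\le(1+\eta)\,Q_p\{L_{\widehat d}(p)-\widetilde L>t\},\\
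Q_p\{\widehat U-U_{\widehat d}(p)>t\}&\le(1+\eta)\,Q_p\{\widetilde U-U_{\widehat d}(p)>t\}.
\end{aligned}
$$

Integrating part 3 over $t>0$ shows that the expected excess length of our CI is at most $1+\eta$ times the competitor's, at every $p$. The same is true of every moment of the excess at each endpoint. Conversely, if our CI is often long at some $p$, so is every CI of level $\alpha^*$.

The constant does not depend on the sample sizes, $\Sigma$, $\mathcal P$, the bounds or the coefficients of the selection inequalities. Cell probabilities may vanish, any number of bounds may be tied, and selection may be arbitrarily rare. Since $R$ does not depend on the target, the same region serves for welfare, regret and policy comparisons.

The gap in levels vanishes on the scale of normal critical values: $z_{1-\alpha^*}-z_{1-\alpha}\to0$ as $\alpha\to0$. Some such gap is forced by a single intersection bound, even without selection.

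**Proposition 5.1.** *Let $X\sim\mathcal N(p,I_k)$, $S=\mathcal P=\mathbb R^k$ and $L(p)=\max_jp_j$. Let $\bar L$ be valid at level $\alpha\le1/4$. Suppose that, for some $K<\infty$ and $0<\alpha'<1/2$,*

$$
Q_p\{\bar L<0\}\le K\,Q_p\{\widetilde L<0\}
$$

*for all $p$ and all $\widetilde L$ valid at level $\alpha'$. Then*

$$
\alpha'\le K_k\,\alpha\,\log^{-(k-1)/2}(1/\alpha),
$$

*where $K_k$ depends only on $k$. At fixed $\alpha$, the level $\alpha'$ must be exponentially small in $k$.*

Thus a power of $\log(1/\alpha)$ proportional to $k$ is both necessary and sufficient.

### 5.3 Comparison at the Same Level

In the Gaussian model, the gap in levels can be exchanged for a loss in the tail probability. The argument uses the shape that HM's bounds have.

**Assumption 5.1.** *The model is Gaussian, $\mathcal P$ is convex and $\widehat d=d$ on $S$. The function $L_d$ is convex and $U_d$ is concave.*

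For a competitor $\widetilde L$, write $\beta_p(t)=Q_p\{L_d(p)-\widetilde L>t\}$. We state the next two theorems for lower limits. Applying them to $-U_d$ gives the versions for upper limits.

**Theorem 5.2.** *Suppose Assumptions 4.2 and 5.1 hold, $0<\alpha\le1/2$ and $\eta>0$. There is $K=K(k,m,M,\alpha,\eta)$ such that, for every $\widetilde L$ valid at level $\alpha$, every $p\in\mathcal P$ and every $t>0$,*

$$
Q_p\{L_d(p)-\widehat L>(1+\eta)t\}\le K\,\beta_p(t)\log^{3k}\!\big(e/\beta_p(t)\big),
$$

*where the right side is zero if $\beta_p(t)=0$.*

Consider any sequence of parameters, covariance matrices and selection events with $k$, $m$ and $M$ fixed. If some valid CI has excess $O_P(r_n)$ given selection, Theorem 5.2 shows that ours does too. Our CI therefore attains the best rate along every such sequence.

When $S$ is convex, as it is for an undominated policy, the logarithm can be removed and the computation is simple. Write $\|v\|_\Sigma^2=v'\Sigma^{-1}v$ and define

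$$
D_p(x)=\|x-p\|_\Sigma^2-\min_{y\in S}\|y-p\|_\Sigma^2,
$$

$$
\widehat L^\circ=\inf\{L_d(p):\ p\in\mathcal P,\ D_p(X)\le\chi^2_{2k,1-\alpha}\}.
$$

**Theorem 5.3.** *Suppose Assumption 5.1 holds and $S$ is any closed convex set with nonempty interior. Let $0<\alpha\le1/2$ and $\eta>0$. Then $Q_p\{D_p(X)\le\chi^2_{2k,1-\alpha}\}\ge1-\alpha$ for every $p$. There is $K=K(k,\alpha,\eta)$ such that, for every $\widetilde L$ valid at level $\alpha$, every $p\in\mathcal P$ and every $t>0$,*

$$
Q_p\{L_d(p)-\widehat L^\circ>(1+\eta)t\}\le K\,\beta_p(t).
$$

*If $S=\{x:Ax\le b\}$, then $\widehat L^\circ$ is the value of the convex program*

$$
\inf_{p\in\mathcal P,\ w\ge0}L_d(p)\quad\text{subject to}\quad
\|X-p+\Sigma A'w\|_\Sigma^2+2w'(b-AX)\le\chi^2_{2k,1-\alpha}. \tag{5.1}
$$

At every $p$, this program comes within a constant factor of the smallest expected excess that any conditionally valid limit attains. Given $k$, the factor does not depend on the number of policies or bounds.

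### 5.4 Estimated Covariance and Scope

For other kinds of data, the Gaussian construction can be applied to an asymptotically normal estimator. It then has the type of uniform guarantee that HM establish.

**Proposition 5.2.** *Suppose $\sqrt n(\widehat p-p)$ converges to $\mathcal N(0,\Sigma)$ in the bounded Lipschitz metric and $\widehat\Sigma$ is consistent, both uniformly over a class of distributions $\mathbb P$. Suppose $p\in\mathcal P$ throughout the class and the eigenvalues of $\Sigma$ are uniformly bounded above and away from zero. Let the pieces be fixed, with $S$ of positive volume. Compute $R$ from the Gaussian model with $X=\widehat p$ and covariance $\widehat\Sigma/n$. Then*

$$
\sup_{\mathbb P}\big|\mathbb P\{\widehat p\in S,\ p\notin R(\widehat p)\}-\alpha\,\mathbb P\{\widehat p\in S\}\big|\to0 .
$$

Our results have three limitations.

- The constants are not optimized and deteriorate quickly with $k$. The theorems do not say that our CI is numerically shorter than HM's at $\alpha=0.05$ in a given data set. One can intersect our CI at level $\alpha/10$ with any preferred valid CI at level $9\alpha/10$. This preserves the length comparisons, with different constants.
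- Direct computation of $R$ in the multinomial model enumerates the outcomes, which is feasible only for small tables. We claim tractability only for (5.1).
- We prove the same-level comparisons only in the Gaussian model, and we do not know whether the logarithm in Theorem 5.2 is needed.

## Appendix A: Relationship with Hoeffding (1965)

Hoeffding shows that the multinomial likelihood ratio test has the best error exponent at all alternatives. The first paragraph of Section 3.2 is a version of his argument. Controlling the size of the resulting test requires a union bound over outcomes, so the competitor's level must be smaller by a power of the sample size. That loss is invisible in error exponents, but it costs a factor $\sqrt{\log n}$ in interval length at a fixed level. Theorem 5.1 makes the loss independent of the sample size, and does so after conditioning on selection.

Setting $V\equiv1$ and $S=\mathcal X$ in our construction gives the level-set regions of Chafaï and Concordet (2009). Malloy, Tripathy and Nowak (2021) show that these regions, with ties suitably broken, minimize average volume. Our criterion is pointwise in $p$ and applies to every functional.

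Several of our tools come from convex geometry. The sets $B(x)$ are versions of the regions of Macbeath (1952), whose stability under a change of center was used by Ewald, Larman and Rogers (1970). Lemma B.2 is a weighted and lattice counterpart of the estimate of Bárány and Larman (1988) for the part of a polytope in which these regions are small. The factor $1+\eta$ is in the spirit of Solyanik estimates for maximal operators (Hagelstein and Parissis, 2014). The chi-squared bound in Theorem 5.3 is a form of the known concentration of the log-density of a log-concave law (Fradelizi, Madiman and Wang, 2016).

## Appendix B: Technical Appendix

An invertible linear change of variables leaves $T_p$ and $D_p$ unchanged, so we take $\Sigma=I$ in the Gaussian model. In the multinomial model, densities and tests are evaluated only at lattice points, while $B(x)$ is a set of real vectors. In both models, whenever $x$, $x+u$ and $x-u$ lie in $S$,

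$$
q_p(x+u)\,q_p(x-u)=q_p(x)^2e^{-\Delta_x(u)}. \tag{B.1}
$$

This includes the case of zero cell probabilities, with $0^0=1$. Put

$$
\rho_x(u)=\psi(x+u)-\psi(x)-\nabla\psi(x)'u .
$$

This function is convex, nonnegative and zero at the origin, and $\Delta_x(u)=\rho_x(u)+\rho_x(-u)$.

**Lemma B.1.** *Let $x$ lie in a piece $C$.*

1. *$B(x)$ is bounded, convex and symmetric, and $\Delta_x\le s$ on $sB(x)$ for $0\le s\le1$.*
2. *For $0<r_1\le r_2$, $\ \nu(r_2B(x))\le(1+2r_2/r_1)^k\,\nu(r_1B(x))$.*
3. *If $y-x\in sB(x)$ with $0\le s\le1/2$, then $y\in C$ and $(1-2s)B(x)\subseteq B(y)$.*
4. *$T_p(x)\le e^{1/2}$ for every $p$.*

**Proof:** Write $B=B(x)$. Part 1 follows from the definitions and the convexity of $C$ and $\rho_x$.

Part 2 is immediate for Lebesgue measure. For counting measure, take a maximal set $F$ of lattice points of $r_2B$, no two of which differ by an element of $r_1B$. The sets $y+(r_1/2)B$ for $y\in F$ are disjoint subsets of $(r_2+r_1/2)B$. Comparing volumes in the span of $B$ gives $|F|\le(1+2r_2/r_1)^k$. By maximality, the sets $y+r_1B$ cover the lattice points of $r_2B$.

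For part 3, let $y=x+su$ and take $u,v\in B$. Each point

$$
y\pm(1-2s)v=s(x+u)+(1-2s)(x\pm v)+sx
$$

lies in $C$. Convexity and nonnegativity of $\rho_x$ give

$$
\begin{aligned}
\Delta_y((1-2s)v)&=\rho_x(su+(1-2s)v)+\rho_x(su-(1-2s)v)-2\rho_x(su)\\
&\le2s\rho_x(u)+(1-2s)\Delta_x(v)\le1 .
\end{aligned}
$$

For part 4, (B.1) and the Cauchy–Schwarz inequality give

$$
e^{-1/2}T_p(x)\le\int_B\sqrt{q_p(x+u)q_p(x-u)}\,d\nu(u)\le1.\qquad\blacksquare
$$

**Lemma B.2.** *There is $K=K(k,m,M)$ such that, for all $p\in\mathcal P$ and $0<\epsilon\le1$,*

$$
Q_p\{T_p(X)\le\epsilon\}\le K\epsilon\log^{3k}(e/\epsilon).
$$

**Proof:** It suffices to treat $\epsilon\le1/e$ and to bound the contribution of one piece $C$. Drop the subscript $p$ and put $\Lambda=\log(1/\epsilon)$. The letter $K$ denotes constants that depend only on $k$ and $M$ and may change from line to line.

*Step 1: midpoints.* In the Gaussian model, let $r(x)=x$ and call $C$ a single class. In the multinomial model, let $r_j(x)=\sqrt{x_j}$ and divide the lattice points of $C$ into at most $2^k$ classes by the parities of their coordinates. The midpoint of two points in a class is a possible outcome in $C$. For a class $G$, a point $y\in G$ and a function $f\ge0$,

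$$
\int_G f\big(\tfrac{x+y}2\big)\,d\nu(x)\le2^k\int_Cf\,d\nu. \tag{B.2}
$$

This is a change of variables in the Gaussian model and follows from injectivity in the multinomial model.

For integers $1\le u\le z$,

$$
\log\frac{(z+u)!\,(z-u)!}{z!^2}=\sum_{i=1}^u\log\Big(1+\frac{u}{z-u+i}\Big). \tag{B.3}
$$

This sum is at least $u^2/(2z)$, and it is at most $2u^2/z$ when $u\le z/2$. Also $(x_j-y_j)^2\ge(x_j+y_j)(\sqrt{x_j}-\sqrt{y_j})^2$. Thus (B.1) yields, in both models and for $x,y$ in one class,

$$
q\big(\tfrac{x+y}2\big)\ge\sqrt{q(x)q(y)}\,\exp\{|r(x)-r(y)|^2/8\}. \tag{B.4}
$$

*Step 2: localization.* In each class $G$ of positive probability, choose $y_G$ with $q(y_G)\ge\frac12\sup_Gq$. By (B.2) and (B.4),

$$
\int_G\sqrt{q(y_G)/q(x)}\,\exp\{|r(x)-r(y_G)|^2/8\}\,dQ(x)\le2^k .
$$

Let $G'$ be the subset of $G$ on which $q>0$ and the integrand is at most $1/\epsilon$. By Markov's inequality, the part of $C$ outside the sets $G'$ has probability at most $4^k\epsilon$. On $G'$,

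$$
\epsilon^2q(y_G)\le q(x)\le2q(y_G),\qquad |r(x)-r(y_G)|^2\le11\Lambda. \tag{B.5}
$$

The union of the sets $G'$ therefore splits into at most $K\Lambda$ bounded *layers* of the form $G'\cap\{\tau\le q<2\tau\}$.

*Step 3: each slack occupies few scales.* Let $\sigma(x)\ge0$ be the slack of one inequality defining $C$, which is an affine function of $x$. Say that $x$ has scale $i\in\mathbb Z$ if $2^i\le\sigma(x)<2^{i+1}$. Let $a_i$ be the probability that $X$ lies in $C$ and has scale $i$. Call $i$ *$\delta$-light* if $\max\{a_{i-1},a_i\}\le\delta$. We claim that

$$
\sum_{i\ \delta\text{-light}}a_i\le K\delta\Lambda\qquad\text{for all }\delta\ge\epsilon. \tag{B.6}
$$

Let $E$ consist of the points of one layer whose scale is $\delta$-light. If $E$ is nonempty, it contains a point $y$ of highest scale, say $i$, because it is bounded. For every $x\in E$, the midpoint $(x+y)/2$ has scale $i-1$ or $i$. By (B.4) its density is at least $\tau$. Apply (B.2) to $q$ restricted to these two scales:

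$$
Q(E)\le2\tau\,\nu(E)\le2^{k+1}(a_{i-1}+a_i)\le2^{k+2}\delta .
$$

Summing over layers and adding $4^k\epsilon$ proves (B.6).

We now count scales. Let $\delta$ range over $2\epsilon,4\epsilon,\dots$ up to the first value that is at least one. There are at most $K\Lambda$ such values. For each of them, (B.6) gives

$$
\#\{i:\ \delta/2<a_i\le\delta,\ a_{i-1}\le\delta\}\le K\Lambda. \tag{B.7}
$$

Call $i$ a *rise* if $a_i>\epsilon$ and $a_{i-1}\le a_i$. Summing (B.7) over $\delta$ shows that there are at most $K\Lambda^2$ rises. Each maximal run of consecutive indices with $a_i>\delta$ is finite and begins with a rise. Hence at most $K\Lambda^2$ indices satisfy $a_i\le\delta<a_{i-1}$.

Together with (B.7), this leaves at most $K\Lambda^2$ indices with $\delta/2<a_i\le\delta$. Summing over $\delta$ again, at most $K\Lambda^3$ indices have $a_i>\epsilon$. So at most $K\Lambda^3$ scales fail to be $\epsilon$-light.

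*Step 4: cells.* Call $x$ *regular* if it lies in some $G'$ and each of its slacks either is zero or has a scale that is not $\epsilon$-light. By Steps 2 and 3, the other points of $C$ have total probability at most $K\epsilon\Lambda$.

Put $\gamma=1/(6\sqrt k)$. Group the regular points into cells by the scale of each slack, with zero as a separate value, and by the integers $\lfloor r_j(x)/\gamma\rfloor$. By Step 3 and (B.5), the cell of a regular point is determined by the signs of at most $K\Lambda^3$ affine functions of $x$. A family of $N$ affine functions on $\mathbb R^k$ has at most $(2N+1)^k$ sign patterns. There are therefore at most $K\Lambda^{3k}$ cells.

Let $x$ and $x+u$ lie in one cell $F$. We show that $u\in B(x)$. Each slack satisfies $\sigma(x-u)=2\sigma(x)-\sigma(x+u)$. This is positive if $\sigma(x)>0$ and zero otherwise, so $x-u$ satisfies the inequalities defining $C$.

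- In the Gaussian model, $\Delta_x(u)=|u|^2\le k\gamma^2\le1$.
- In the multinomial model, $|u_j|\le\gamma(2\sqrt{x_j}+\gamma)$. If $x_j=0$, this forces $u_j=0$. Otherwise $|u_j|\le3\gamma\sqrt{x_j}\le x_j/2$. Hence $x-u\in\mathcal X$, and the upper bound for (B.3) gives $\Delta_x(u)\le18k\gamma^2\le1$.

It follows that $V(x)\ge\nu(F)$ for all $x\in F$. If $\nu(F)>0$, then $q\le\epsilon/\nu(F)$ on $F\cap\{T\le\epsilon\}$. So each cell contributes at most $\epsilon$ to $Q\{T\le\epsilon\}$. Summing over cells completes the proof. $\blacksquare$

The next lemma shows that the matching described in Section 3.2 uses each outcome at most about once. For $0<s\le1/8$ and $V(x)>0$, define

$$
Z_x(s)=\int_0^s\nu(tB(x))\,dt,\qquad
\kappa_x(u)=\frac1{Z_x(s)}\int_0^s\mathbf 1\{u\in tB(x)\}\,dt .
$$

This is a symmetric probability density with respect to $\nu$ that vanishes outside $sB(x)$. Averaging over the radius smooths out the jumps in lattice point counts. Set $\kappa_x=0$ if $V(x)=0$.

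**Lemma B.3.** *If $V(x)>0$, then $\kappa_x\le2(5/s)^k/V(x)$. For every outcome $y$ in a piece $C$,*

$$
\int_C\kappa_x(y-x)\,d\nu(x)\le1+48\cdot17^ks .
$$

**Proof:** Lemma B.1(2) gives $Z_x(s)\ge\frac s2\nu(\frac s2B(x))\ge\frac s2(s/5)^kV(x)$, which proves the first claim.

Suppose $\kappa_x(y-x)>0$. Lemma B.1(3) gives $(1-2s)B(x)\subseteq B(y)$, so $x-y\in2sB(y)$. A second application gives $(1-4s)B(y)\subseteq B(x)$. With $\lambda=1/(1-4s)\le2$, we obtain

$$
\lambda^{-1}B(y)\subseteq B(x)\subseteq\lambda B(y).
$$

In particular $V(y)>0$, $Z_x(s)\ge Z_y(s/\lambda)$, and

$$
\kappa_x(y-x)\le\frac1{Z_y(s/\lambda)}\int_0^s\mathbf 1\{x-y\in\lambda tB(y)\}\,dt .
$$

The integral over $x$ is therefore at most $Z_y(\lambda s)/Z_y(s/\lambda)$. Since $\lambda-\lambda^{-1}\le12s$,

$$
Z_y(\lambda s)-Z_y(s/\lambda)\le12s^2\,\nu(2sB(y)).
$$

Lemma B.1(2) gives

$$
Z_y(s/\lambda)\ge\tfrac s4\,\nu(\tfrac s4B(y))\ge\tfrac s4\,17^{-k}\,\nu(2sB(y)).
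$$

Dividing proves the second claim. $\blacksquare$

**Lemma B.4.** *Suppose $T_p(x)\ge\epsilon$, where $0<\epsilon\le1$. Let $N\ge\log(5^ke/\epsilon)$ be an integer and let $s\le1/(2N)$. Then $q_p(x+u)\ge e^{-2}q_p(x)$ for every outcome $x+u$ with $u\in sB(x)$.*

**Proof:** There is a vector $g$ such that

$$
q_p(x+v)=q_p(x)\exp\{g'v-\rho_x(v)\}
$$

for outcomes $x+v$ with $v\in B(x)$. A zero probability $p_j$ causes no difficulty, because $q_p(x)>0$ then forces $x_j=0$ and so $v_j=0$. On $B(x)$ we have $\rho_x\le1$.

If $u\in sB(x)$ and $v\in\frac12B(x)$, then $\pm Nu+v\in B(x)$. This is a lattice vector when $u$ and $v$ are. By symmetry, the average of $e^{g'v}$ over $\frac12B(x)$ is at least one. Hence

$$
1\ge\int_{\frac12B(x)}q_p(x\pm Nu+v)\,d\nu(v)\ge q_p(x)\,e^{-1\pm Ng'u}\,\nu(\tfrac12B(x))\ge\epsilon\,5^{-k}e^{-1\pm Ng'u}.
$$

Thus $|g'u|\le1$, and the claim follows. $\blacksquare$

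**Proof of Theorem 5.1:** Part 1 holds because $R$ inverts a valid $p$-value.

For part 2, Lemma B.2 lets us choose $c_1=c_1(k,m,M)>0$ so that $\epsilon=c_1\alpha\log^{-3k}(1/\alpha)$ is at most one and satisfies $Q_{p'}\{T_{p'}\le\epsilon\}\le\alpha$ for all $p'$. Consequently,

$$
p'\in R(x)\quad\Longrightarrow\quad T_{p'}(x)>\epsilon. \tag{B.8}
$$

Set $s=c_2/\log(1/\alpha)$. Since $\log(1/\epsilon)$ is at most a constant times $\log(1/\alpha)$, a small enough $c_2$ meets the requirements of Lemmas B.3 and B.4 for all $\alpha\le1/2$.

Let $x\in C$ and suppose $p'\in R(x)\cap H$. Then $V(x)>0$, and the two lemmas give

$$
\int\kappa_x(u)\phi(x+u)\,d\nu(u)\le\frac{2(5/s)^k}{V(x)}\cdot\frac{e^2}{q_{p'}(x)}\int_C\phi\,dQ_{p'}\le\zeta, \tag{B.9}
$$

where $\zeta=2e^2(5/s)^k\alpha^*/\epsilon$. Let $\mathcal A$ be the measurable set of $x\in C$ for which $V(x)>0$ and the left side of (B.9) is at most $\zeta$. It contains the event we need to bound.

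Now take any $p\in\mathcal P$ and put $a=1-\phi$. For $x\in\mathcal A$, the symmetry of $\kappa_x$, the arithmetic-geometric mean inequality, (B.1) and Lemma B.1(1) give

$$
\begin{aligned}
\int\kappa_x(u)\,a(x+u)\,q_p(x+u)\,d\nu(u)
&\ge q_p(x)\,e^{-s/2}\int\kappa_x(u)\sqrt{a(x+u)a(x-u)}\,d\nu(u)\\
&\ge q_p(x)\,e^{-s/2}(1-2\zeta).
\end{aligned}
$$

The last step uses $\sqrt{a(x+u)a(x-u)}\ge1-\phi(x+u)-\phi(x-u)$. Integrate over $x\in\mathcal A$, substitute $y=x+u\in C$ and apply Lemma B.3:

$$
e^{-s/2}(1-2\zeta)\,Q_p(\mathcal A)\le(1+48\cdot17^ks)\int_Ca\,dQ_p .
$$

Here $s\le c_2/\log2$ and $\zeta=2e^2(5/c_2)^kc/c_1$. Choosing first $c_2$ and then $c$ small enough proves part 2.

For part 3, fix $p$, $t$ and a piece $C$ on which $\widehat d=d$. Put

$$
w=L_d(p)-t,\qquad H=\{p'\in\mathcal P:L_d(p')<w\},\qquad\phi(x)=\Pr\{\widetilde L\ge w\mid X=x\}.
$$

Under any $p'\in H$, the event $\{X\in C,\ \widetilde L\ge w\}$ is a failure of coverage. So $\phi$ satisfies the condition in part 2. On $C$, we have $\widehat L<w$ exactly when $R(X)$ meets $H$. Apply part 2 and sum over the pieces. The upper limit is symmetric. $\blacksquare$

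**Proof of Proposition 5.1:** Let $z=z_{1-\alpha'}>0$ and $a(x)=\Pr\{\bar L<0\mid X=x\}$. Validity at $p=-\delta\mathbf 1$, with $\delta\downarrow0$, gives $E_0a\ge1-\alpha$.

For a unit vector $\lambda\ge0$, the limit $\widetilde L=(\lambda'X-z)/\sum_j\lambda_j$ is valid at level $\alpha'$. Apply the assumed inequality at $p=\tau\lambda$ and change measure to $p=0$. For all $\tau,\delta>0$,

$$
e^{\tau(z+\delta)-\tau^2/2}\,E_0\big[a\,\mathbf 1\{\lambda'X>z+\delta\}\big]\le E_{\tau\lambda}a\le K\,Q_{\tau\lambda}\{\lambda'X<z\}\le Ke^{\tau z-\tau^2/2}.
$$

Letting $\tau\to\infty$ shows that $a=0$ almost everywhere on $\{\lambda'x>z\}$. Taking a countable dense set of $\lambda$ shows that $a=0$ almost everywhere on $\{|x_+|>z\}$, where $x_+$ is the coordinatewise positive part. For $Z\sim\mathcal N(0,I_k)$, therefore,

$$
\alpha\ge\Pr\{|Z_+|>z\}\ge2^{-k}\Pr\{|Z|>z\}\ge c_kz^{k-1}\alpha' .
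$$

The last step uses $\int_z^\infty r^{k-1}e^{-r^2/2}dr\ge z^{k-1}\int_z^\infty e^{-r^2/2}dr$.

Since $|Z_+|\ge Z_1$, we also have $z\ge z_{1-\alpha}$, which is at least a constant times $\sqrt{\log(1/\alpha)}$. This proves the first claim. Since $|Z_+|^2/k\to1/2$ in probability, we need $z^2\ge k/3$ for large $k$, and then $\alpha'\le e^{-k/6}$. $\blacksquare$

**Proof of Theorem 5.2:** Fix $p$ and $t$. Write $\beta=\beta_p(t)$, $\gamma=\eta/(1+\eta)$ and

$$
a(y)=\Pr\{\widetilde L<L_d(p)-t\mid X=y\}.
$$

Suppose $L_d(p)-\widehat L>(1+\eta)t$ at $x$. Then some $p_1\in R(x)$ has $L_d(p_1)<L_d(p)-(1+\eta)t$. By convexity, $p'=\gamma p+(1-\gamma)p_1$ lies in $\mathcal P$ and has $L_d(p')<L_d(p)-t$. The validity of $\widetilde L$ and the Gaussian form of the density give

$$
\int a\,dQ_{p'}\ge\tfrac12,\qquad q_{p'}=q_p^{\gamma}\,q_{p_1}^{1-\gamma}/h \tag{B.10}
$$

for a normalizing constant $h$. By Hölder's inequality, $\int a\,dQ_{p'}\le\beta^\gamma/h$, so $h\le2\beta^\gamma$. With $\epsilon$ as in (B.8), Lemma B.1(4) now gives

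$$
T_p(x)^\gamma\epsilon^{1-\gamma}\le T_p(x)^\gamma\,T_{p_1}(x)^{1-\gamma}=h\,T_{p'}(x)\le2e^{1/2}\beta^\gamma .
$$

The event in question is thus contained in $\{T_p\le K_0\beta\}$ for some $K_0=K_0(k,m,M,\alpha,\eta)\ge1$. If $0<K_0\beta\le1$, Lemma B.2 gives the result. If $K_0\beta>1$ the result is trivial, and if $\beta=0$ it follows by letting $\epsilon\downarrow0$ in Lemma B.2. $\blacksquare$

**Proof of Theorem 5.3:** *Coverage.* The density $q_p$ is proportional to $e^{-D_p/2}$ on $S$. Use polar coordinates about the point of $S$ nearest to $p$. Along a ray that enters $S$, we have $D_p=r^2+2\omega r$ with $\omega\ge0$. The radius $r(D)$ is thus an increasing concave function of $D=D_p$ with $r(0)=0$.

Given the direction, the density of $D$ is proportional to $r(D)^{k-1}r'(D)e^{-D/2}$ on an interval starting at zero. Its ratio to the $\chi^2_{2k}$ density is nonincreasing. Hence $D_p(X)$ is stochastically smaller than $\chi^2_{2k}$.

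*The program.* Quadratic programming duality gives

$$
\min_{Ay\le b}|y-p|^2=\max_{w\ge0}\{2w'(Ap-b)-|A'w|^2\}.
$$

Completing the square gives $D_p(x)=\min_{w\ge0}\{|x-p+A'w|^2+2w'(b-Ax)\}$, which is (5.1).

*An envelope for the densities.* Define $B$ and $V$ with $S$ as the only piece. The proof of Lemma B.1(4) still applies. Fix any $p'$, put $\bar c=\chi^2_{2k,7/8}$, and let

$$
\mathcal K=\{y\in S:D_{p'}(y)\le\bar c\}.
$$

This is a convex body with $Q_{p'}(\mathcal K)\ge7/8$. Let $o$ be its centroid, put $\delta=e^{-\bar c/2}/(8k)$, and set $\mathcal K^-=o+(1-\delta)(\mathcal K-o)$. The set $\mathcal K\setminus\mathcal K^-$ has relative volume at most $k\delta$, and $q_{p'}$ varies by a factor of at most $e^{\bar c/2}$ on $\mathcal K$. Hence $Q_{p'}(\mathcal K^-)\ge3/4$.

Let $y\in\mathcal K^-$, so that $y+\delta(\mathcal K-o)\subseteq\mathcal K$. The Minkowski–Radon inclusion states that $o-\mathcal K\subseteq k(\mathcal K-o)$ for a convex body in $\mathbb R^k$ with centroid $o$. It implies

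$$
y+\tfrac{\delta}{k+1}(\mathcal K-\mathcal K)\subseteq S .
$$

Let $y_0$ be the point of $S$ nearest to $p'$. Since $D_{p'}(x)\ge|x-y_0|^2$ on $S$, the diameter of $\mathcal K$ is at most $2\sqrt{\bar c}$. Thus

$$
\mathcal K-\mathcal K\subseteq\bar rB(y),\qquad\bar r=\max\{(k+1)/\delta,\ 2\sqrt{\bar c}\}.
$$

Let $\|\cdot\|_y$ be the norm with unit ball $B(y)$. For $x\in S$, convexity of $D_{p'}$ puts $y_0+\min\{1,\bar c/D_{p'}(x)\}(x-y_0)$ in $\mathcal K$. So $\|x-y\|_y\le\bar r\,(2+D_{p'}(x)/\bar c)$. Combining this with $q_{p'}(y)\le e^{1/2}/V(y)$ and $D_{p'}(y)\le\bar c$ gives

$$
q_{p'}(x)\le F(y,x):=\frac{e^{(1+3\bar c)/2}}{V(y)}\exp\Big\{-\frac{\bar c\,\|x-y\|_y}{2\bar r}\Big\}. \tag{B.11}
$$

The function $F$ is defined for every interior point $y$ of $S$ and does not depend on $p'$. Its integral over $x\in\mathbb R^k$ equals $K_1=e^{(1+3\bar c)/2}\,k!\,(2\bar r/\bar c)^k$, which depends only on $k$.

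*The comparison.* Suppose $L_d(p)-\widehat L^\circ>(1+\eta)t$ at $x$. Define $a$, $\gamma$, $p_1$ and $p'$ as in the preceding proof, now with $D_{p_1}(x)\le\chi^2_{2k,1-\alpha}$. Form $\mathcal K^-$ for this $p'$. By (B.10), $\int_{\mathcal K^-}a\,dQ_{p'}\ge1/4$. For $y\in\mathcal K^-$,

$$
\frac{q_p(x)}{q_p(y)}=\Big(\frac{q_{p'}(x)}{q_{p'}(y)}\Big)^{1+1/\eta}\Big(\frac{q_{p_1}(y)}{q_{p_1}(x)}\Big)^{1/\eta}\le K_2\,\frac{q_{p'}(x)}{q_{p'}(y)},
$$

where $K_2=\exp\{(\bar c+\chi^2_{2k,1-\alpha})/(2\eta)\}$. Multiply by $a(y)q_p(y)q_{p'}(y)$, integrate over $\mathcal K^-$ and use (B.11):

$$
q_p(x)\le4K_2\int_Sa(y)\,q_p(y)\,F(y,x)\,dy .
$$

The right side no longer involves $p_1$ or $p'$. Integrating over the set of $x$ at which this inequality holds bounds the probability by $4K_1K_2\,\beta_p(t)$. $\blacksquare$

**Proof of Proposition 5.2:** It suffices to show that every sequence of distributions has a subsequence along which the difference tends to zero. Discard constant inequalities and write the pieces in terms of $\xi_n=\sqrt n(\widehat p-p)$. They then have fixed normals and a vector $\omega_n$ of right-hand sides.

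Pass to a subsequence along which $\Sigma$ converges to a positive definite $\Sigma^*$ and $\omega_n\to\omega$ coordinatewise in $[-\infty,\infty]$. Then $(\xi_n,\widehat\Sigma)$ converges in distribution to $(\xi,\Sigma^*)$, where $\xi\sim\mathcal N(0,\Sigma^*)$. Off the finitely many limiting hyperplanes, membership in each piece is locally constant in $(\xi,\omega)$. So the probability of selection converges. If its limit is zero, we are done.

Otherwise, dominated convergence shows that the statistic $T$ at the true parameter is continuous in $(\xi,\Sigma^*,\omega)$ off those hyperplanes. On each limiting piece, $V$ is log-concave by Prékopa's theorem, since it is a marginal of the indicator of a convex set. So $T$ is strictly log-concave on the interior of the piece, and its level sets are null. Its limiting conditional distribution is therefore continuous.

It follows that the $p$-value is continuous at almost every limit point and is uniform given selection in the limit. The continuous mapping theorem gives the result. $\blacksquare$

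**Proof of Proposition 2.1:** For part 1, let $Y=\max(X_1,X_2)$ and let $g$ be its lead over the second largest estimate. With $\bar\Phi$ the standard normal survival function, $\mu=\widehat L^C$ solves

$$
\bar\Phi(Y-\mu)/\bar\Phi(Y-g-\mu)=\alpha .
$$

The normal hazard rate at $v$ is at most $v_++1$. Hence $\log(1/\alpha)\le g\{(Y-\mu)_++1\}$, so

$$
\widehat L^C\le Y+1-\log(1/\alpha)/g\qquad\text{whenever }g<\log(1/\alpha).
$$

The conditional density of $(Y,g)$ is bounded away from zero on $(0,1)^2$. The expected excess is therefore infinite.

At $p=(0,0,\tau)$, use $g\le Y-X_3$ and the bound $\bar\Phi(v+w)\le e^{-vw}\bar\Phi(v)$ for $v,w\ge0$:

$$
Q_p\{g>4/\tau\}\le2\Pr\{X_1-X_3>4/\tau\mid X_1\ge X_3\}\le2e^{-2}.
$$

Similarly, $Q_p\{Y>0.6\tau\}\le2\Pr\{X_1>0.6\tau\mid X_1\ge X_3\}$. This tends to zero, because given $X_1\ge X_3$ the sum $X_1+X_3$ is $\mathcal N(\tau,2)$ and the difference $X_1-X_3$ tends to zero in probability. For large $\tau$, with probability above $0.7$,

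$$
\widehat L^C\le0.6\tau+1-\tau\log(20)/4<-\tau/10 .
$$

For part 2, split $S$ into two pieces by whether $X_1\ge X_2$, and take $\alpha^*<1/2$ from Theorem 5.1 with $\eta=1$. Consider

$$
\widetilde L=\min(X_1,X_2)-z_{1-\alpha^*}.
$$

Given the piece, the larger estimate and $X_3$, the smaller estimate is a normal variable truncated from above. Its untruncated mean is at most $L(p)$. So $\widetilde L$ is valid at level $\alpha^*$. Its excess is at most

$$
|p_1-p_2|+z_{1-\alpha^*}+(p_1-X_1)_++(p_2-X_2)_+ .
$$

For $j=1,2$, the probability $\Pr(S\mid X_j)$ is nondecreasing in $X_j$. Hence $E[(p_j-X_j)_+\mid S]\le E(p_j-X_j)_+<1/2$. Integrating Theorem 5.1(3) over $t>0$ bounds the expected excess of $\widehat L$ by $2(|p_1-p_2|+z_{1-\alpha^*}+1)$. $\blacksquare$
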